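\documentclass[twoside]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\paradot#1{\par\vspace{1.3ex}\noindent{\bf #1.}}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\E{\mathbf E}
\def\Pr{\mathbf P}
\def\B{\mathcal B}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Scale-Invariant Non-Parametric Priors:\\
A Diffuse Prior That Learns Can Ignore\\ Orientation or Units, but Not Both}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A prior over distributions on the unit cube expresses ignorance of location
and scale if conditioning on a sub-cube and magnifying returns the same prior.
Tree priors have a form of this property on one fixed grid. We require it for
all sub-cubes and ask how much more invariance can be added. We construct
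proper priors that are also exactly invariant under all rotations, and others
that are invariant under separate changes of units in all coordinates. Both
kinds attain the minimax rate of cumulative Kullback--Leibler risk on all
H\"older classes of densities bounded away from zero. At every bounded density
they lose at most $O(\log n)$ to Hutter's Bayes tree. In dimension two or more,
the two invariances cannot be combined: the only diffuse prior with both is the
point mass at the uniform distribution. Here ``diffuse'' means that
one-dimensional projections give no mass to sets of zero logarithmic capacity.
This covers all priors on densities, and our constructions. The cause is a
rigidity theorem for shears, which needs no moment assumption.
\end{abstract}

\section{INTRODUCTION}\label{secInt}

\paradot{Ignorance}
Suppose we must predict i.i.d.\ data from an unknown distribution $q$ on a
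cube. Jaynes' principle of transformation groups \cite{Jay73} says that
problems which our knowledge does not distinguish should receive the same
prior. If we know nothing about location and scale, then $q$ conditioned on a
sub-cube and magnified should have the same prior as $q$. If we know nothing
about orientation, this should also hold for tilted sub-cubes. If we know
nothing about the units of the single coordinates, it should hold for boxes of
any aspect ratio. Do such priors exist, and can they learn?

\paradot{The Bayes tree}
Hutter \cite{Hut04} made scale invariance a design requirement for
non-parametric inference. Polya trees with constant parameters satisfy it on
the dyadic grid, but their draws are singular. Letting the parameters grow
with depth gives densities and destroys the invariance. Hutter's prior instead
stops in each cell with probability $\frac12$, and then makes $q$ uniform
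there. It lives on densities and allows exact inference. Its invariance is
limited in two ways. It holds only for dyadic cells. It also holds only up to
stopping: $q$ is uniform with probability $\frac12$, but its left half is
uniform with probability $\frac34$.

\paradot{Other approaches}
Dependence on the grid is an old objection to tree priors \cite{Fer74}.
Randomized split points \cite{PRLW03}, random split coordinates \cite{WM10} and
shifted ensembles \cite{Ran20} weaken it. Adaptive near-minimax rates are known
for trees \cite{CR21} and, for all degrees of smoothness, for ensembles
\cite{Ran20}. These priors have a preferred scale. Invariance arguments have
led to improper non-parametric priors \cite{TD17,Wie22}. Random measures with
exact scaling properties are known from stable processes \cite{Kin75} and
multiplicative cascades \cite{BM02,ARV13}. We know of no earlier proper prior
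that is invariant on all sub-cubes and has been shown to learn densities at
optimal rates. On the negative side, a non-atomic random probability measure
whose law is invariant under \emph{all} measure-preserving maps is uniform
\cite{Kal05}. That group is infinite-dimensional, and far larger than the ones
considered here.

\paradot{Our results}
Divide the $d$ coordinates into blocks, and allow each block its own rotations,
reflections and unit of length. One block means ignorance of orientation, and
$d$ blocks mean ignorance of units.
\begin{itemize}
\item Each such invariance is nearly free. Any prior with an evidence density
can be replaced by a proper, diffuse, exactly invariant one. The new evidence
is at least an inverse polynomial times the old evidence, minimized over small
perturbations of the data (Theorem \ref{thDom}). A polynomial factor is in
general necessary (Theorem \ref{thLow}).
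\item Each such invariance is maximal. Apart from exchanging blocks, adding a
single further linear map forces a diffuse prior to be uniform along an entire
block (Theorem \ref{thMax}).
\item A non-trivial prior on densities can be invariant only up to stopping.
In that sense it can ignore location, scale and orientation at the same small
price (Theorem \ref{thStop}). Invariance under a group of unbounded distortion,
such as the changes of units, forces it to be uniform along some direction
(Theorem \ref{thDens}).
\end{itemize}
In classical decision theory, the Hunt--Stein theorem makes invariance harmless
for amenable groups \cite{BM81}. Amenability does not suffice here.
Translations, scalings and the shears along one line generate a solvable group,
and this group already prevents a diffuse prior from learning along that line
(Theorem \ref{thShear}).

\paradot{Contents}
Section \ref{secSet} defines invariance. Section \ref{secCon} constructs the
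priors and determines the price of invariance. Section \ref{secShear} proves
the rigidity theorem, and Section \ref{secMax} derives the limits of ignorance.
Section \ref{secDisc} lists what remains open.

\section{INVARIANT PRIORS}\label{secSet}

\paradot{Setup}
Let $\Gamma=[0,1)^d$ and let $\lambda$ be the uniform distribution on $\Gamma$.
A prior $\Pi$ is a probability distribution over probability measures $q$ on
$\Gamma$. Under $\Pi$, the data $D=(x^1,\dots,x^n)$ have law
$P_n=\int q^{\otimes n}\,d\Pi(q)$. If every $P_n$ has a Lebesgue density
$p(D)$, we call $p$ the \emph{evidence}, and set it to zero outside $\Gamma^n$.
For a true density $\dot q$, the \emph{redundancy} is
\[
  R_n(\dot q):=\mathrm{KL}(\dot q^{\otimes n}\,\|\,P_n).
\]
By the chain rule, it is the sum of the expected Kullback--Leibler errors of
the first $n$ predictive distributions. Unless stated otherwise, $c$ and $C$
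are positive constants that depend only on $d$ and may change from line to
line.

\paradot{Windows}
A \emph{window} is an invertible affine map $h(x)=b+gx$ with
$h\Gamma\subseteq\Gamma$. The view of $q$ through $h$ is
\[
  q^h(A):=q(hA)/q(h\Gamma).
\]
Let $G$ be a set of invertible matrices that contains the identity and is
closed under multiplication by positive scalars. We call $\Pi$
\emph{$G$-invariant} if, for every window with $g\in G$, we have
$q(h\Gamma)>0$ a.s.\ and $q^h\sim\Pi$. We call it
\emph{$G$-invariant up to stopping} if instead
\begin{equation}\label{eqStop}
  q^h\;\sim\;(1-s(g))\,\delta_\lambda+s(g)\,\Pi
\end{equation}
for some numbers $s(g)\in(0,1]$. If $G$ consists of the positive scalars only,
we say \emph{scale-invariant}. Invariance under location is always included.
The Bayes tree satisfies (\ref{eqStop}) for dyadic cubes, with $s$ equal to the
volume of the cube.

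\paradot{Block groups}
Split the coordinates into blocks, $\R^d=V_1\oplus\dots\oplus V_k$, with
$d_i=\dim V_i$. Let $\B_0$ be the group of block-diagonal matrices whose blocks
have the form $r_iU_i$, with $r_i>0$ and $U_i$ orthogonal. The \emph{block
group} $\B$ is generated by $\B_0$ and the exchanges of blocks of equal
dimension. For $k=1$ it is the similarity group, whose windows are the tilted
sub-cubes. For $k=d$ its windows are the axis-parallel boxes.

\paradot{Diffuse priors}
We call $\Pi$ \emph{diffuse} if for every linear form $y\neq0$, almost every
$q$ gives mass zero to all sets $\{x:y(x)\in S\}$ with $S\subset\R$ a Borel set
of zero logarithmic capacity. We use three classical facts about finite
measures $\rho$ of compact support on $\R$ \cite[Ch.~3]{Ran95}.
\begin{itemize}
\item[(F1)] Sets of zero capacity have Lebesgue measure zero.
\item[(F2)] If $\iint\log^+(1/|u-u'|)\,d\rho(u)\,d\rho(u')<\infty$, then $\rho$
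gives them mass zero.
\item[(F3)] The potential $\int\log^+(1/|u-u'|)\,d\rho(u')$ is finite for all
$u$ outside a set of zero capacity.
\end{itemize}
Diffuseness is a weak requirement. Every prior on densities is diffuse by (F1).
So is every prior, however singular its draws, for which
$\mathrm{KL}(P_2\|\lambda^{\otimes2})<\infty$. Indeed, $|y(x-x')|^{-1/2}$ is
$\lambda^{\otimes2}$-integrable, so the entropy inequality makes its logarithm
$P_2$-integrable, and (F2) applies.

\paradot{Flat priors do not learn}
Call $q$ \emph{flat along} $v\neq0$ if $q(A+tv)=q(A)$ whenever $t\in\R$ and both
sets lie in $\Gamma$. Mixtures inherit this property. So if $\Pi$-almost every
$q$ is flat along $v$, then so is every predictive distribution. If $\dot q$ is
not flat along $v$, its total variation distance from all these predictive
distributions is bounded away from zero. By Pinsker's inequality,
$R_n(\dot q)$ then grows at least linearly.

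\section{THE PRICE OF INVARIANCE}\label{secCon}

\paradot{Comparison with an arbitrary prior}
Let $\Pi_0$ be any prior with evidence $p_0$. An invariant prior has no
preferred points, so we compare it with the perturbed evidence
\[
  p_0^\delta(D):=\operatorname{ess\,inf}\{p_0(\tilde D):
  |\tilde x^i-x^i|\le\delta\text{ for all }i\}.
\]

\begin{theorem}[Exact invariance]\label{thDom}
There are $c,\kappa>0$, depending only on $d$, with the following property. For
every block group $\B$ and every prior $\Pi_0$ with evidence $p_0$, there is a
diffuse $\B$-invariant prior with an evidence $p$ such that
\begin{equation}\label{eqDom}
  p(D)\;\ge\;c\,(\delta/n)^\kappa\,p_0^\delta(D)
\end{equation}
for all $n\geq1$, almost all $D\in\Gamma^n$ and all $\delta\in(0,1]$.
\end{theorem}

We scatter copies of a random pattern by a Poisson process on the similarity
group, as in the image models of Mumford and Gidas \cite{MG01}. Our pattern
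produces almost the same samples as $\Pi_0$, but lives on a thin set, so that
large copies rarely meet $\Gamma$. With several blocks we use one Poisson
process per block, and place a copy at every combination of their points.

\paradot{Random Cantor trees}
Attach to each non-root node $z$ of the infinite binary tree an independent
label $Y_z$, uniform on $\{0,1,2,3\}^d$. Map a path $\omega\in\{0,1\}^\infty$ to
$\sum_{l\ge1}4^{-l}Y_{\omega_{1:l}}\in[0,1]^d$. Let $\sigma$ be the image of the
fair coin measure. It has three properties.
\begin{itemize}
\item[(C1)] $\E\sigma=\lambda$. Moreover, fix finitely many distinct paths and
a level at which they have all separated. Given the labels down to that level,
their images are independent, and each is uniform on a cube.
\item[(C2)] For each $l$, the support of $\sigma$ is covered by $2^l$ closed
cubes of side $4^{-l}$.
\item[(C3)] For each linear form $y\ne0$, we have
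$\iint\log^+(1/|y(x-x')|)\,d\sigma\,d\sigma<\infty$ a.s.
\end{itemize}
The first two follow from the definition. For (C3), two random paths share
exactly $l$ initial steps with probability $2^{-l-1}$. Their images are then
independent and uniform in a common cube of side $4^{-l}$. So the expected
integral is $\sum_l2^{-l}O(l+1)<\infty$.

\paradot{The construction}
Fix an integer $j\ge2$. Draw $q_0\sim\Pi_0$, then $X_1,\dots,X_{j^2}$ i.i.d.\
from $q_0$, and independent copies $\sigma_1,\dots,\sigma_{j^2}$ of $\sigma$.
The \emph{pattern} $\nu$ is the average over $l$ of the images of $\sigma_l$
under $x\mapsto X_l+x/j$.

The maps $h_i(x)=b_i+r_iU_ix$ of $V_i$ form a group with left Haar measure
$r_i^{-d_i-1}\,db_i\,dr_i\,dU_i$. Let $\mathcal P_i$ be a Poisson process on this
group whose intensity is $c_0j^{-2}$ times Haar measure. The small constant
$c_0=c_0(d)$ is fixed below. The $\mathcal P_i$ are independent of each other
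and of $\nu$. Regard $h=(h_1,\dots,h_k)$ as an affine map of $\R^d$, and put
\begin{equation}\label{eqMu}
  \mu:=\sum_{h\in\mathcal P_1\times\dots\times\mathcal P_k}w(h)\;h_*\nu,
  \qquad w(h):=\prod_{i=1}^kr_i^{\,d_i+1}.
\end{equation}
Apply to $\mu$ a uniformly random permutation of the blocks of equal dimension,
restrict to $\Gamma$, and normalize. This defines $\Pi_j$. Finally, let $\Pi$ be
the mixture of the $\Pi_j$ with weights proportional to $j^{-2}$.

\begin{proof}[Proof of Theorem \ref{thDom}]
\emph{The measure is locally finite.} Condition on $\nu$, and let $S_i$ be the
projection of its support to $V_i$. For bounded sets $K_i\subset V_i$,
\begin{equation}\label{eqZ}
  \mu(K_1\times\dots\times K_k)\le\prod_iZ_i,\qquad
  Z_i:=\sum_{h_i\in\mathcal P_i}r_i^{\,d_i+1}\,
  \mathbf 1\{h_iS_i\cap K_i\ne\emptyset\}.
\end{equation}
The indicator says that $b_i\in K_i-r_iU_iS_i$. This set has volume at most $C$
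if $r_i\le1$. By (C2), its volume is at most $Cj^2\sqrt{r_i}$ if $r_i>1$. Here
$C$ also depends on $K_i$. Integrating against the intensity gives
\begin{equation}\label{eqTwo}
\begin{split}
  \E[\text{sum of the terms of $Z_i$ with }r_i\le1]&\le Cc_0j^{-2},\\
  \E[\text{number of non-zero terms with }r_i>1]
  &\le Cc_0\int_1^\infty r^{-d_i-1/2}\,dr\le Cc_0 .
\end{split}
\end{equation}
Hence $Z_i<\infty$ a.s. Haar measure gives infinite mass to the small copies of
$S_i$ inside any open set, so $\mu$ has full support. Thus $\Pi_j$ is well
defined.

\emph{Invariance.} Let $a$ be affine with linear part in $\B_0$. Left
multiplication by $a$ preserves the law of the Poisson processes, and
$w(ah)=w(a)w(h)$. So $a_*\mu$ has the law of $\mu/w(a)$. The constant disappears
on normalizing. The block permutations normalize $\B_0$, so averaging over them
gives $\B$-invariance.

\emph{Regularity.} Given the Poisson processes and the $X_l$, the measure $\mu$
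is a countable weighted sum of affine images of the $\sigma_l$. So $\Pi$ is
diffuse by (C3) and (F2). Independent random paths are a.s.\ distinct. By (C1),
$\E\mu^{\otimes n}$ therefore vanishes on Lebesgue null sets, and so does $P_n$.
Hence the evidence exists.

\emph{Domination.} Let $j\ge n$. Let $\mathcal U_i$ be the set of $h_i$ for which
$|b_i|$, $|r_i-1|$ and $\|U_i-I\|$ are all at most $1/j$. Its Haar measure lies
between $cj^{-C}$ and $C$. Take $K_i=[0,1)^{d_i}$ in (\ref{eqZ}). Consider the
event that the block permutation is the identity and that, for every $i$,
\begin{itemize}
\item[(a)] $\mathcal P_i$ has exactly one point $h_i$ in $\mathcal U_i$, and
\item[(b)] the points outside $\mathcal U_i$ contribute at most $1/j$ to $Z_i$.
\end{itemize}
Condition (a) has probability at least $cj^{-C}$. Choose $c_0$ small. Then by
(\ref{eqTwo}) and Markov's inequality, (b) has probability at least $\frac12$,
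given $\nu$ and the points in $\mathcal U_i$. On this event
$\mu(\Gamma)\le(1+C/j)\,w(h)$, so that $q\ge(1+C/j)^{-1}h_*\nu$ on $\Gamma$. Since
$n\le j$,
\[
  P_n\;\ge\;cj^{-C}\,\E\big[(h_*\nu)^{\otimes n}\big]\quad\text{on }\Gamma^n,
\]
where now $h$ has normalized Haar distribution on $\prod_i\mathcal U_i$ and is
independent of $\nu$.

With probability at least $1-n^2/(2j^2)\ge\frac12$, a sample of size $n$ from
$\nu$ uses $n$ different $\sigma_l$. By (C1), it is then a sample from $p_0$ with
each point shifted by independent uniform noise in $[0,1/j]^d$. The map $h^{-1}$
moves points of $\Gamma$ by at most $C/j$, and $|\det h|^{-n}\ge e^{-d}$.
Therefore
\begin{equation}\label{eqJ}
  p(D)\;\ge\;cj^{-C}\,p_0^{C/j}(D)\quad\text{for all $j\ge\max\{n,2\}$ and almost all }D .
\end{equation}
Taking $j=\lceil Cn/\delta\rceil$ gives (\ref{eqDom}).
\end{proof}

\paradot{Priors on densities}
The draws from this prior are singular, although its predictive distributions
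have densities. If stopping is allowed, the similarity group admits a prior on
ordinary histograms.

\begin{theorem}[Invariance up to stopping]\label{thStop}
For every prior $\Pi_0$ with evidence $p_0$, there is a prior on positive
piecewise constant densities that satisfies (\ref{eqDom}) and is invariant up
to stopping under the similarity group, with $s(rU)=\sqrt r$.
\end{theorem}

\begin{proof}
Fix $j\ge j_0$, where $j_0=j_0(d)$ is large, and draw $q_0\sim\Pi_0$. On each
cell $Q\subset[-1,2)^d$ of the grid of mesh $1/j$, put $H:=j^dq_0(Q)+1/j$. Extend
$H$ to $\R^d$ with period 3 in each coordinate. Give the parameters $(b,t,U)$
the infinite measure $\Lambda:=db\;t^{-3/2}dt\;dU$, where $b$ is uniform modulo
the period, $t>0$, and $U$ is Haar distributed.

Let $\mathcal G$ be the set of parameters for which the interior of $b+tU\Gamma$
meets a grid hyperplane. Given $t$, this has probability at most
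$C\min\{1,jt\}$. Hence $0<\Lambda(\mathcal G)\le C\sqrt j$. Draw $(b,t,U)$ from
$\Lambda$ conditioned on $\mathcal G$, and let $\Pi_j$ be the law of the density
proportional to $H(b+tUx)$ on $\Gamma$.

Looking through the window $x\mapsto b_0+rU_0x$ replaces $(b,t,U)$ by
$(b+tUb_0,\,tr,\,UU_0)$. This map sends $\Lambda$ to $\sqrt r\,\Lambda$. If the
new parameters lie in $\mathcal G$, so do the old ones. If they do not, the view
is uniform. This proves (\ref{eqStop}) with $s=\sqrt r$ for each $\Pi_j$, and
hence for their mixture with weights proportional to $j^{-2}$.

The parameters with $|b|,|t-1|,\|U-I\|\le1/j$ lie in $\mathcal G$ and have
probability at least $cj^{-C}$. For them, $b+tU\Gamma\subset[-1,2)^d$, so the
normalizing constant is at most $t^{-d}+1/j\le1+C/j$. Let $Q_i$ be the cell
containing $b+tUx^i$. Then $\E\prod_ij^dq_0(Q_i)$ is the average of $p_0$ over
$\prod_iQ_i$, which is at least $p_0^{C/j}(D)$. So (\ref{eqJ}) holds for
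$j\ge\max\{n,j_0\}$, and (\ref{eqDom}) follows.
\end{proof}

\paradot{Rates}
Let $\mathcal H(\beta,L)$ be the set of densities that are at least $1/L$ and
have $\beta$-H\"older norm at most $L$. For large $L$, its minimax redundancy has
order $n^{d/(2\beta+d)}$ \cite{YB99}.

\begin{corollary}\label{coRate}
In Theorems \ref{thDom} and \ref{thStop}, one choice of $\Pi_0$ gives both
\begin{align*}
  R_n(\dot q)&\le R_n^{\rm tree}(\dot q)+O(\log n)
  &&\text{for every bounded density }\dot q,\\
  \sup_{\dot q\in\mathcal H(\beta,L)}R_n(\dot q)&=O(n^{d/(2\beta+d)})
  &&\text{for all }\beta>0,\ L\geq1,
\end{align*}
where $R_n^{\rm tree}$ is the redundancy of the Bayes tree of \cite{Hut04} that
halves the coordinates in turn.
\end{corollary}

\begin{proof}
Give half the mass of $\Pi_0$ to the Bayes tree. If the dyadic cubes of side
$2^{-l}$ separate the data, its evidence depends only on which cubes contain the
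points \cite{Hut04}. Under a bounded $\dot q$, the probability that two points
share such a cube, or that some point is within $4^{-l}$ of the boundary of its
cube, is $O(n^22^{-l})$. So the first $l$ at which neither happens has
expectation $O(\log n)$. Apply (\ref{eqDom}) with $\delta=4^{-l}$.

For all integers $a,b,L',i\ge1$, take a minimal $1/i$-net of $\mathcal H(a/b,L')$
in the supremum norm, consisting of members of that class. The logarithm of its
size is $O(i^{db/a})$, uniformly for fixed $L'$ and $a/b$ in compact subsets of
$(0,\infty)$ \cite{KT59}. Divide the other half of the mass among the nets in
proportion to $(abL'i)^{-2}$, and evenly within each net.

Given $\beta$, $L$ and a large $n$, take $b=\lceil\log n\rceil$,
$a=\lfloor\beta b\rfloor$ and $i=\lceil n^{\beta/(2\beta+d)}\rceil$. Then
$\mathcal H(\beta,L)\subseteq\mathcal H(a/b,L')$ for an $L'$ independent of $n$. The
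net point $f$ nearest to $\dot q$ has $\mathrm{KL}(\dot q\|f)\le L'i^{-2}$ and
weight $\exp(-O(n^{d/(2\beta+d)}))$. For a suitable constant $A=A(\beta)$, moving
each data point by $n^{-A}$ within $\Gamma$ changes $\prod_mf(x^m)$ by a bounded
factor. Apply (\ref{eqDom}) with $\delta$ the smaller of $n^{-A}$ and the
distance from $D$ to $\partial\Gamma$. Since $\E\log(1/\delta)=O(\log n)$, the
claim follows.
\end{proof}

\paradot{The logarithm is necessary}
The prior $\delta_{\dot q}$ has redundancy zero at $\dot q$. A counting argument in
the style of Rissanen \cite{Ris86} shows that invariant priors cannot match it.
So the factor in (\ref{eqDom}) cannot be made subpolynomial.

\begin{theorem}\label{thLow}
If $\Pi$ is scale-invariant, exactly or up to stopping, then
$R_n(\dot q)\ge(\frac12-o(1))\log n$ for every non-uniform density $\dot q$.
\end{theorem}

\begin{proof}
Choose $A$ with $\dot q(A)\ne\lambda(A)$, and an interior Lebesgue point $b$ at
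which $\dot q$ is positive. For $h_r(x)=b+r(x-b)$, the number $\dot q^{h_r}(A)$ is
continuous in $r\in(0,1]$ and tends to $\lambda(A)$ as $r\to0$. So there is a
$\gamma>0$ such that windows of $\dot q$-mass at least $\gamma$ realize all values
in some interval of positive length. Pick $K=\lfloor\sqrt n/\log n\rfloor$
equally spaced values $a_i$ across this interval, with windows $h^i$.

Put $m=\lfloor\gamma n/2\rfloor$. Let $E_i\subset\Gamma^m$ consist of the samples
whose frequency of $A$ differs from $a_i$ by less than half the spacing. These
sets are disjoint, so $(P_m+\lambda^{\otimes m})(E_i)\le2/K$ for some $i$. Let $E$
be the event that at least $m$ of the $n$ data points fall into $h^i\Gamma$, and
that the first $m$ of them, mapped back to $\Gamma$, form a sample in $E_i$. By
(\ref{eqStop}), $P_n(E)\le2/K$. By Chebyshev's inequality,
$\dot q^{\otimes n}(E)\to1$. Finally, data processing gives
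$R_n(\dot q)\ge\dot q^{\otimes n}(E)\log(K/2)-\log2$.
\end{proof}

\section{SHEARS}\label{secShear}

\paradot{Rigidity}
Let $d\ge2$. Fix a vector $v\ne0$ and a linear form $y\neq0$ with $y(v)=0$. The
associated \emph{shears} are the maps $x\mapsto x+t\,y(x)\,v$ with $t\in\R$.

\begin{theorem}\label{thShear}
If a diffuse prior is invariant under the positive multiples of these shears,
then almost every $q$ is flat along $v$.
\end{theorem}

A strongly sheared window is long and thin, and crosses many unsheared ones.
Its mass should therefore be an average of theirs. By invariance, it also
fluctuates as much as any one of them, and so it should be constant. There are
two obstacles. Invariance concerns only ratios of masses, so distant windows
need not have comparable mass. Also, masses may have infinite mean. We overcome
both by bounding the sheared mass only from below.

\paradot{Extension to the whole space}
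A \emph{symmetry} of a random Radon measure $M$ of full support on $\R^d$ is an
invertible affine map $h$ such that $h_*M$ and $M$ have the same law modulo
positive scalar factors.

\begin{lemma}\label{leExt}
For every $G$-invariant prior $\Pi$ there is a random Radon measure $M$ of full
support with $M(\cdot\,|\,\Gamma)\sim\Pi$. Its symmetries form a closed group
that contains all affine maps with linear part in $G$. If $\Pi$ is diffuse, so is
the law of $M$.
\end{lemma}

\begin{proof}
Transport $\Pi$ to $C_j=[-j,j)^d$ by scaling and translating. By invariance,
conditioning the measure on $C_{j+1}$ to $C_j$ gives the law assigned to $C_j$.
Kolmogorov's extension theorem yields a compatible sequence of random measures.
It determines $M$ up to a factor, and $M$ inherits diffuseness. Every rational
cube has positive mass a.s. If $h$ has linear part in $G$, then $hC_j$ is the
image of a window in some $C_{j'}$. So $h^{-1}_*M$ and $M$, conditioned on $C_j$,
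have the same law for every $j$, and $h$ is a symmetry. For closedness, normalize
measures by the integral of a fixed non-zero continuous function $\ge0$ of compact
support. The normalized $h_*M$ is then vaguely continuous in $h$.
\end{proof}

\paradot{Notation}
For the rest of this section, choose linear coordinates
$(x,y,w)\in\R\times\R\times\R^{d-2}$ in which $v$ is the first basis vector and
$y$ is the given form. Cubes and volumes refer to these coordinates. The maps
\[
  T_{s,t}(x,y,w):=(x-s-ty,\;y,\;w)
\]
form a group of symmetries isomorphic to $\R^2$. They preserve the strip
$\R\times[-1,1)^{d-1}$, which is the union of the \emph{columns}
$W_j:=[j,j+1)\times[-1,1)^{d-1}$. For a finite measure $N$, define the energy
\begin{equation}\label{eqI}
  I_\delta(N):=\iint k_\delta(y-y')\,dN\,dN
  =\int_\R\Big|\int e^{-i\eta y}\,dN\Big|^2\,
  \frac{1-e^{-\delta|\eta|}}{|\eta|}\,d\eta,
  \qquad k_\delta(u):=\log\Big(1+\frac{\delta^2}{u^2}\Big).
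\end{equation}
The identity follows by integrating
$2a/(a^2+u^2)=\int e^{-a|\eta|+i\eta u}\,d\eta$ first against $N\otimes N$ and
then over $0<a<\delta$. It shows that $\sqrt{I_\delta}$ is a Hilbert seminorm.
Also, $I_\delta$ is monotone in $N\ge0$, because $k_\delta\ge0$.

\paradot{Smoothing}
Let $0\le\varphi\le1$ be measurable and vanish outside $[0,1)$. Put
\[
  F_N(s,t):=\int\varphi(x-s-ty)\,dN,\qquad
  \bar F_N(s,t):=\frac1{2\delta|t|}\int_{-\delta|t|}^{\delta|t|}F_N(s+u,t)\,du .
\]
The next lemma adapts the Plancherel argument of Kaufman's proof of the
projection theorem \cite{Kau68}.

\begin{lemma}\label{leSm}
For every finite measure $N$ on the strip and all $R,\delta>0$,
\[
  \frac1R\int_R^{2R}\!\!\int_\R|F_N-\bar F_N|^2\,ds\,dt
  \;\le\;24\sum_jI_\delta(N|_{W_j}).
\]
The same holds with $t$ ranging over $[-2R,-R]$.
\end{lemma}

\begin{proof}
Write $\hat N(\xi,\eta)=\int e^{-i(\xi x+\eta y)}\,dN$ and
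$\operatorname{sinc}u=(\sin u)/u$. By Plancherel's theorem, the inner integral
equals
\[
  \frac1{2\pi}\int|\hat\varphi(\xi)|^2\,|\hat N(\xi,-t\xi)|^2\,
  (1-\operatorname{sinc}\delta t\xi)^2\,d\xi .
\]
For fixed $\xi\neq0$, substitute $\eta=-t\xi$, so that $dt/R\le2\,d\eta/|\eta|$.
Extend the range of $\eta$ to $\R$ and use
$(1-\operatorname{sinc}u)^2\le3(1-e^{-|u|})$. Apply Plancherel's theorem in $\xi$
again, now for fixed $\eta$. By (\ref{eqI}), the resulting bound is
$6\int I_\delta(\varphi(x-s)N)\,ds$. For $s\in[j,j+1)$ we have
$\varphi(x-s)N\le N|_{W_j}+N|_{W_{j+1}}$. So the integrand is at most
$2I_\delta(N|_{W_j})+2I_\delta(N|_{W_{j+1}})$.
\end{proof}

\paradot{Distant windows have comparable mass}
From now on, $\Pi$ is as in Theorem \ref{thShear} and $M$ is its extension.

\begin{lemma}\label{leNorm}
On a suitable probability space, $M$ can be multiplied by a positive finite
random factor so that its law is exactly invariant under all $T_{s,t}$.
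\end{lemma}

\begin{proof}
Take $\varphi=\mathbf 1_{[0,1)}$ and put
$m(s,t):=M(T_{s,t}^{-1}W_0)\in(0,\infty)$. For an integer $R$, let $J$, $S$ and $T$
be uniform on $\{0,\dots,R-1\}$, $[0,R]$ and $[4R,8R]$, independent of each other
and of $M$. We claim that for each $\eps\in(0,1)$ there is a $C_\eps$ such that
\begin{equation}\label{eqHar}
  \Pr\big[m(S,T)<m(J,0)/C_\eps\big]\le3\eps\qquad\text{for all large }R.
\end{equation}

\emph{Flattening.} Let $2/\delta$ be an integer, and cut the columns into cubes $Q$
of side $\delta/2$. Put $\theta_Q:=M(\cdot\,|\,Q)$. Let $\theta'_Q$ be its
restriction to the points at which $\int k_\delta(y-y')\,d\theta_Q\le\tau$, where
the integral is over the primed variable. Then $I_\delta(\theta'_Q)\le\tau$. By
scale and translation invariance, the expected lost mass
$\gamma(\tau):=\E[1-\theta'_Q(Q)]$ depends neither on $Q$ nor on $\delta$. By
diffuseness and (F3), $\gamma(\tau)\to0$ as $\tau\to\infty$.

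Put $u_j:=\min_{Q\subset W_j}M(Q)/|Q|$. Let $A$ consist of $\lceil\eps R\rceil$
indices in $\{0,\dots,R-1\}$ with the largest $u_j$, and put
$\ell:=\min_{j\in A}u_j$. Then $\Pr[u_J>\ell]\le\eps$. Define
\[
  N:=\sum_{j\in A}\sum_{Q\subset W_j}|Q|\,\theta_Q,\qquad
  N':=\sum_{j\in A}\sum_{Q\subset W_j}|Q|\,\theta'_Q .
\]
Since $M\ge\ell N'$, we have $m\ge\ell F_{N'}$. We now bound $F_{N'}(S,T)$ from
below.

\emph{The smoothed mass is large.} A \emph{layer} consists of the cubes in one
column that have the same range of $y$. For a column in $A$, each layer has
$N$-mass $2^{d-3}\delta\ge\delta/2$. For $j\in A$, consider the layer that contains
the height $y=(j-S)/T\in[-\frac14,\frac14]$. If $R\ge1/\delta$, its points satisfy
$|x-S-Ty|\le1+\delta T/2\le\delta T-1$. They therefore enter $\bar F_N(S,T)$ with
weight $1/(2\delta T)$. Hence
\begin{equation}\label{eqA}
  \bar F_N(S,T)\ge\frac{|A|}{4T}\ge\frac\eps{32}.
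\end{equation}

\emph{The two errors are small.} The integral of $\bar F_{N-N'}$ over $s$ is the
total mass of $N-N'$. Bounding this by the loss in all $R$ columns gives
\begin{equation}\label{eqB}
  \E\big[\bar F_N(S,T)-\bar F_{N'}(S,T)\big]\le2^{d-1}\gamma(\tau),
\end{equation}
and the difference is non-negative. Next, each layer of $N'$ has energy at most
$C\delta^2\tau$, by the triangle inequality. By Cauchy--Schwarz, the same bound
holds for the mutual energy of adjacent layers. Between layers $i\ge2$ steps
apart, $k_\delta\le4/(i-1)^2$. A column has $4/\delta$ layers, so
$I_\delta(N'|_{W_j})\le C\delta(\tau+1)$. Lemma \ref{leSm}, applied for fixed $M$,
gives
\begin{equation}\label{eqC}
  \E\big|F_{N'}(S,T)-\bar F_{N'}(S,T)\big|^2\le C\delta(\tau+1).
\end{equation}

Choose first $\tau$ large and then $\delta$ small, independently of $R$. By
(\ref{eqA})--(\ref{eqC}) and Markov's inequality, $F_{N'}(S,T)\ge\eps/64$ with
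probability at least $1-\eps$. The ratio $m(j,0)/u_j$ is a.s.\ finite, and its law
does not depend on $j$. So $\Pr[m(J,0)>C'u_J]\le\eps$ for some $C'$ independent of
$R$. This proves (\ref{eqHar}) with $C_\eps=64C'/\eps$.

\emph{Tightness.} Put $Z_R:=(S-J,T)$. Ratios of values of $m$ are stationary on
$\R^2$. So (\ref{eqHar}) bounds $m(Z_R)/m(0)$ from below in probability. The same
proof with $-T$ in place of $T$ bounds $m(S-J,-T)/m(0)$ from below. The laws of
$S-J$ and $J-S$ differ by $O(1/R)$ in total variation, so $m(-Z_R)/m(0)$ is also
bounded from below in probability. This last ratio has the law of
$m(0)/m(Z_R)$. Hence $\log(m(Z_R)/m(0))$ is tight as $R\to\infty$.

\emph{Normalization.} We finish with a version of the standard fact that tight
cocycles are coboundaries \cite{MS80}. Normalize $M$ by $m(0)=1$, and put
$\zeta_R:=1/m(Z_R)$. Along a subsequence, $(M,\zeta_R)$ converges in law to some
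$(M,\zeta)$ with $0<\zeta<\infty$. For $z\in\R^2$, symmetry shows that
$(T_z)_*(\zeta_RM)$ has the law of $M/m(Z_R-z)$. The total variation distance
between the laws of $Z_R-z$ and $Z_R$ tends to zero. Since $(T_z)_*$ is vaguely
continuous, the law of $\zeta M$ is invariant under $T_z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thShear}]
Normalize $M$ as in Lemma \ref{leNorm}. Take continuous functions $\varphi(x)$ and
$\psi(y,w)$ with values in $[0,1]$ and compact supports in $(0,1)$ and
$(-1,1)^{d-1}$, such that $\bar\varphi:=\int\varphi>0$. Then
$X(s,t):=F_{\psi M}(s,t)$ is a finite stationary random field. By the ergodic
theorem, the limit
\[
  a:=\lim_{R\to\infty}\frac1R\sum_{j=0}^{R-1}(\psi M)(W_j)\in[0,\infty]
\]
exists a.s. Each $T_z$ preserves $\psi$ and moves the points of the strip by a
bounded distance, so it leaves $a$ unchanged. Thus the law of $(X(z),a)$ does not
depend on $z$. We show that $X(0)\ge a\bar\varphi$ a.s.

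\emph{Truncation.} In each column $W_j$, keep only the points at which
$\int_{W_j}k_1(y-y')\,dM\le\tau$. Let $N$ be the restriction of $\psi M$ to the
points kept. The columns of $N$, shifted back to $W_0$, form a stationary
sequence. Since $k_1\ge\frac15$ on $[-2,2]$, each has mass at most $5\tau$ and
energy $I_1\le5\tau^2$. By dominated convergence,
\begin{equation}\label{eqD}
  \E\,I_\delta(N|_{W_0})\to0\qquad\text{as }\delta\to0 .
\end{equation}
Let $a_\tau$ be the limiting mass of $N$ per column. By diffuseness and (F3), $N$
increases to $\psi M$ as $\tau\to\infty$. Both $a_\tau$ and $a$ are conditional
expectations given the shift-invariant events, so $a_\tau\uparrow a$ a.s.

\emph{Averaging.} Fix $\tau$ and $\delta<1$. Let $(S,T)$ be uniform on
$[0,R]\times[R,2R]$ and independent of $M$. Only columns with $|j|\le6R$ affect
$F_N(S,T)$ and $\bar F_N(S,T)$. So Lemma \ref{leSm} gives
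\begin{equation}\label{eqE}
  \E\big|F_N(S,T)-\bar F_N(S,T)\big|^2\le C\,\E\,I_\delta(N|_{W_0}).
\end{equation}
Moreover, $\bar F_N(S,T)$ lies between the two numbers
\[
  \frac{\bar\varphi}{2\delta T}\;N\{|x-S-Ty|\le\delta T\mp1\}.
\]
Cut $[-1,1)$ into finitely many intervals $Y$ of length at most $\rho<\delta/2$.
For $y\in Y$, these conditions on $x$ are sandwiched between membership in two
intervals that do not depend on $y$ and have lengths $2T(\delta\mp\rho)+O(1)$. By
the ergodic theorem, a.s.\ $N\{x\in I,\,y\in Y\}=a_{\tau,Y}|I|+o(R)$, uniformly over
intervals $I\subset[-8R,8R]$, where $\sum_Ya_{\tau,Y}=a_\tau$. Letting
$R\to\infty$ and then $\rho\to0$ shows that $\bar F_N(S,T)\to a_\tau\bar\varphi$ in
probability. As $\delta$ is arbitrary, (\ref{eqD}) and (\ref{eqE}) give
$F_N(S,T)\to a_\tau\bar\varphi$ in probability.

\emph{Conclusion.} We have $X\ge F_N$. So for all $L,\eps>0$, letting $R\to\infty$
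gives
\[
  \Pr\big[X(0)<(a\wedge L)\bar\varphi-2\eps\big]
  =\Pr\big[X(S,T)<(a\wedge L)\bar\varphi-2\eps\big]
  \le\Pr\big[a_\tau\bar\varphi<(a\wedge L)\bar\varphi-\eps\big]+o(1).
\]
The last probability tends to zero as $\tau\to\infty$. Hence
$X(0)\ge a\bar\varphi$ a.s., and in particular $a<\infty$.

The stationary process $s\mapsto X(s,0)-a\bar\varphi$ is therefore non-negative. By
the definition of $a$, its averages over $[0,R]$ tend to zero a.s. By the ergodic
theorem it vanishes a.s.\ for each $s$. Now let $s$ range over the rationals and
$(\varphi,\psi)$ over a countable dense family. It follows that $M$ is a.s.\
invariant under translations in $x$ on the interior of the strip. By scale
invariance, the same holds on every integer multiple of the strip, and hence on
$\R^d$.
\end{proof}

\paradot{Some diffuseness is needed}
Let $(x_i,w_i)$ be a Poisson process on $\R^d\times(0,\infty)$ with intensity
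$dx\,w^{-3/2}dw$. Every invertible affine map is a symmetry of
$\sum_iw_i\delta_{x_i}$. Its normalized restriction to $\Gamma$ is Kingman's stable
prior \cite{Kin75}. This prior is invariant under all matrices and purely atomic,
so Theorem \ref{thShear} does not extend to it.

\section{THE LIMITS OF IGNORANCE}\label{secMax}

\paradot{Block groups are maximal}
We can now classify all invariances that include a group $\B_0$.

\begin{theorem}\label{thMax}
Let a diffuse prior $\Pi$ be invariant under $\B_0$ and under the positive
multiples of one invertible matrix $g\notin\B$. Then there is a block $V_i$ such
that almost every $q$ is flat along all directions in $V_i$. If there is only one
block, then $\Pi=\delta_\lambda$.

Consequently, for $G\supseteq\B_0$, a diffuse $G$-invariant prior with
$R_n(\dot q)=o(n)$ for all smooth densities bounded away from zero exists if and
only if $G\subseteq\B$.
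\end{theorem}

\begin{proof}
By Lemma \ref{leExt}, the linear symmetries of $M$ form a closed group containing
$\B_0$ and $g$. Let $\mathfrak g$ be its Lie algebra. It contains the Lie algebra
$\mathfrak b$ of $\B_0$, whose elements are block-diagonal with blocks of the form
scalar plus skew-symmetric. We show that, for some $i$ and every unit vector
$a\in V_i$, the algebra $\mathfrak g$ contains $ab^\top$ for a unit vector
$b\perp a$. Since $\exp(t\,ab^\top)=I+t\,ab^\top$, the proof of Theorem
\ref{thShear} then makes $M$ invariant under translations along a basis of $V_i$.
This gives the first claim. If $V_i=\R^d$, then $M$ is a multiple of Lebesgue
measure.

Conjugation by block scalars preserves $\mathfrak g$. So with any matrix,
$\mathfrak g$ contains each of its off-diagonal blocks separately. Suppose it
contains a non-zero block $X:V_j\to V_i$ with $i\ne j$. Choose unit vectors
$a\in V_i$ and $b\in V_j$ with $a^\top Xb\ne0$, and let $\rho_a,\rho_b\in\B_0$ be the
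reflections along them. Conjugating by these reflections shows that
\[
  (I-\rho_a)X(I-\rho_b)=4(a^\top Xb)\,ab^\top\in\mathfrak g .
\]
Conjugation by orthogonal maps of $V_i$ then gives every $a$.

Otherwise $\mathfrak g$ is block-diagonal. If $\mathfrak g\neq\mathfrak b$, it contains
a symmetric $X$ with a non-scalar block, say on $V_i$. Let $a,b\in V_i$ be
orthonormal eigenvectors with different eigenvalues. Subtract from $X$ its
conjugate by the reflection that exchanges $a$ and $b$. This gives
$aa^\top-bb^\top\in\mathfrak g$. Rotating by $45^\circ$ gives $ab^\top+ba^\top$, and
adding $ab^\top-ba^\top\in\mathfrak b$ gives $ab^\top\in\mathfrak g$. Conjugation again
gives every $a\in V_i$.

It remains to exclude $\mathfrak g=\mathfrak b$. In that case $g$ normalizes
$\mathfrak b$. The elements of $\mathfrak b$ with real spectrum are exactly the block
scalars, so $g$ permutes the blocks. Its restriction $g_i$ to $V_i$ conjugates
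skew-symmetric matrices to skew-symmetric matrices, as conjugation preserves the
trace. Hence $g_i^\top g_i$ commutes with all skew-symmetric matrices and, being
symmetric, is scalar. So $g\in\B$, a contradiction.

The last assertion of the theorem follows from Corollary \ref{coRate} and the fact
that flat priors do not learn.
\end{proof}

For example, let $d\ge2$ and let $g$ double the first coordinate. A diffuse prior
that ignores location, scale and orientation, and also ignores this one change of
unit, is certain that the data are uniform.

\paradot{Priors on densities}
For priors on densities the limit comes earlier, and we can treat all groups. Part
(a) below is the analogue of an observation on scale-invariant images in
\cite{MG01}.

\begin{theorem}\label{thDens}
Let $\Pi$ be a prior on densities.
\begin{itemize}
\item[(a)] If $\Pi$ is exactly scale-invariant, then $\Pi=\delta_\lambda$.
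\item[(b)] If $\Pi$ is invariant up to stopping under a group $G$, then $G$ is
conjugate to a subgroup of the similarity group, or there is a direction along
which almost every $q$ is flat.
\end{itemize}
\end{theorem}

\begin{proof}
Write $f$ for the density of $q$.

(a) At an interior Lebesgue point $b$ with $f(b)>0$, the view through
$x\mapsto b+rx$ tends to $\lambda$ in total variation as $r\to0$. Average over $b$
and use Fatou's lemma. This gives $\Pi(\|q-\lambda\|<\eps)\ge\E\,\lambda\{f>0\}$ for
every $\eps>0$. Hence
\[
  \Pi(q=\lambda)\;\ge\;\Pi(q=\lambda)+\E\big[\lambda\{f>0\};\,q\ne\lambda\big].
\]
Since $\lambda\{f>0\}$ is always positive, $q=\lambda$ a.s.

(b) We may assume $\Pi\ne\delta_\lambda$. Composing windows in (\ref{eqStop}) then
gives $s(gg')=s(g)s(g')$. So $s(rI)$ is monotone and multiplicative in $r\in(0,1]$,
and equals $r^\alpha$ for some $\alpha\geq0$. By (a), $\alpha>0$.

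If $\|g\|\,\|g^{-1}\|$ is bounded on $G$, the matrices $g/|\det g|^{1/d}$ form a
relatively compact group. Such a group preserves an inner product, which is the
first alternative.

Otherwise choose $g_j\in G$ with $r_j:=1/(\|g_j\|\,\|g_j^{-1}\|)\to0$. Put
$a_j:=g_j/\|g_j\|$ and $a'_j:=g_j^{-1}/\|g_j^{-1}\|$. For a fixed small $\eps>0$,
\[
  s(\eps a_j)\,s(\eps a'_j)=(\eps^2r_j)^\alpha\to0 .
\]
Pass to a subsequence, and exchange $g_j$ with $g_j^{-1}$ if necessary, so that
$s(\eps a_j)\to0$ and $a_j\to a\ne0$. By multiplicativity, the first limit also
holds for every smaller $\eps$. Let $\Gamma_\eps$ consist of the points of $\Gamma$
at distance more than $\eps\sqrt d$ from its boundary. By (\ref{eqStop}),
\[
  \E\int_{\Gamma_\eps}\int_\Gamma\int_\Gamma
  \min\{1,|f(b+\eps a_jx)-f(b+\eps a_jx')|\}\,dx\,dx'\,db\;\le\;s(\eps a_j)\to0 .
\]
Translation is continuous in $L^1$, so the same expression with $a$ in place of
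$a_j$ is zero. Let $\eps\to0$ along a sequence. Then, a.s., the distributional
derivative of $f$ along the range of $a$ vanishes in the interior of $\Gamma$. Since
$\Gamma$ is convex, $q$ is flat along that range.
\end{proof}

\section{DISCUSSION}\label{secDisc}

The scale invariance sought in \cite{Hut04} can be had on all sub-cubes, together
with invariance under any one block group, at a logarithmic cost in redundancy for
the densities of Corollary \ref{coRate}. Among diffuse priors that learn all smooth
densities, no block group can be enlarged. In dimension two or more there is
therefore no such prior that has all these invariances at once. One has to decide
which coordinates share a unit of length. The results also account for two features
of the Bayes tree. Exact invariance on all sub-cubes is impossible for non-trivial
priors on densities, and stopping is a relaxation that suffices. Even with stopping,
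the windows must have bounded distortion, as the cells obtained by halving the
coordinates in turn do.

Several questions remain open. Our guarantees concern the evidence and the
cumulative prediction error, and we do not prove posterior contraction. We give no
fast algorithm, and it would be valuable to find a grid-free invariant prior whose
evidence is as easy to compute as that of the Bayes tree. Theorem \ref{thMax} does
not cover groups that contain no $\B_0$, such as the Lorentz group in three or more
dimensions together with the scalars. Finally, affine-invariant priors with atoms
exist, and we do not know whether any of them has sublinear redundancy at all smooth
densities.

\end{document}
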